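# A Short Proof of the Approximation Guarantee for Energy-Efficient Flow Scheduling and Routing with Hard Deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang et al. study how to route and schedule $n$ flows with deadlines when an active link running at rate $x$ draws power $\sigma+\mu x^\alpha$, with $\alpha>1$. Their main theorem gives the algorithm Random-Schedule an approximation ratio of $O(\lambda^\alpha(n^2\log D)^{\alpha-1})$. Here $\lambda$ is the ratio of the time horizon to its shortest elementary interval, and $D$ is the largest flow density. We prove the stronger expected ratio $\lambda n^{2(\alpha-1)}$ in a few lines, using only convexity and linearity of expectation. As in the original, the relaxation is solved exactly and link capacities are not enforced. Our relaxation uses the modified link cost of the original analysis, extended to unequal densities. We show that the stated ratio is false for the unmodified cost. Since solving the relaxation exactly is NP-hard, we also give a polynomial-time variant for undirected networks, with expected ratio $O(n^{\alpha-1}\log n)$ and again without capacities. The proofs of both ratios are self-contained.

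## I. Introduction

A data center network can save energy by switching links off or by running them slowly. The first method favors packing flows onto few links, and the second favors spreading them out. Deadlines limit how slowly a flow may be sent. Wang, Zhang, Zheng, Vasilakos, Ren and Liu [1] captured these effects in the Deadline-Constrained Flow Scheduling and Routing (DCFSR) problem.

Their algorithm, Random-Schedule, solves a fractional routing problem in each time interval and then draws one path for each flow. Their main result [1, Theorem 7] states that its approximation ratio is

$$O\!\left(\lambda^\alpha (n^2\log D)^{\alpha-1}\right). \tag{1}$$

We read $\log D$ as $\max\{1,\log D\}$. The proof in [1] builds on the rounding analysis of Andrews et al. [2]. It treats unit densities first, distinguishes lightly and heavily loaded links, and returns to [2] for unequal densities. It also bounds the idle energy by a factor $n\lambda$, which (1) does not absorb when $\alpha<3/2$. We know of no other proof.

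Our observation is that the interaction between flows need not be analyzed. Charge each flow the energy it would use if it were alone. The total is a lower bound for every schedule on the same paths, and constant rates achieve it within a factor $n^{\alpha-1}$. It is also linear in the choice of paths, so randomized rounding preserves it in expectation.

Our results are as follows. Like the guarantee in [1], they do not enforce link capacities.

*i)* Random-Schedule, with its relaxation solved exactly under the link cost (4), has expected ratio at most $\lambda n^{2(\alpha-1)}$ for all $\alpha>1$ and all densities (Theorem 1). This implies (1). The whole proof consists of Lemma 1 and the two steps under Theorem 1.

*ii)* The link cost matters. The description of the algorithm in [1] uses the power function itself, whereas the analysis there uses a larger function. With the power function itself, (1) is false, and $\log D$ must be replaced by $D$ (Proposition 1).

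*iii)* On undirected networks, a variant that avoids the NP-hard relaxation runs in polynomial time and has expected ratio $O(n^{\alpha-1}\log n)$, which is also within (1) (Theorem 2). It uses the known tree-embedding method for buy-at-bulk network design, and we prove the part we need.

Section II gives the model, and Section III bounds the energy on fixed routes. Section IV proves the main theorem. Section V gives the polynomial-time variant. Section VI discusses related work, and Section VII concludes.

## II. The Model

We follow [1].

### A. The Data Center

The network is a graph $\mathcal G=(\mathcal V,\mathcal E)$ with identical links. The power function is $f(0)=0$ and $f(x)=\sigma+\mu x^\alpha$ for $x>0$, where $\sigma\ge0$, $\mu>0$ and $\alpha>1$. A link that is ever used draws the idle power $\sigma$ throughout the time horizon. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\alpha$.

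The model in [1] also has a maximum link rate $C$, which its authors note that Random-Schedule may exceed. This is unavoidable for an efficient algorithm unless P = NP, since deciding feasibility on two parallel links contains Partition. We omit $C$ throughout, including from the relaxation. Omitting it can only lower the optimum, so our bounds also hold against the optimum with capacities.

### B. Applications

There are $n$ flows. Flow $i$ must carry $w_i>0$ units of data from $p_i$ to $q_i\ne p_i$ within its *span* $S_i=[r_i,d_i]$. We assume that a $p_i$–$q_i$ path exists. The *density* of the flow is $D_i=w_i/|S_i|$, and $D=\max_iD_i$.

The release times and deadlines $t_0<\dots<t_K$ divide the horizon into intervals $I_k=[t_{k-1},t_k]$. Put $T=t_K-t_0$ and $\lambda=T/\min_k|I_k|\ge1$.

A *routing* $\mathcal P=(P_1,\dots,P_n)$ gives each flow one simple path, viewed as a set of links. A *feasible schedule* on $\mathcal P$ gives each flow a rate $s_i(t)\ge0$ that vanishes outside $S_i$ and has integral $w_i$. Its energy is

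$$\Phi=\sigma T\,\Big|\bigcup_iP_i\Big|+\mu\sum_{e\in\mathcal E}\int\Big(\sum_{i:\,e\in P_i}s_i(t)\Big)^{\alpha}dt .$$

DCFSR asks for a routing and a feasible schedule of least energy. We write $\Phi_{opt}$ for the optimal value.

## III. Deadline-Constrained Flow Scheduling

Fix a routing $\mathcal P$. Its *density schedule* sends each flow at the constant rate $D_i$ throughout $S_i$, and so meets every deadline. This is the Average Rate rule of Yao, Demers and Shenker [3]. Define

$$\Psi_0(\mathcal P)=\sigma T\,\Big|\bigcup_iP_i\Big|,\qquad \Psi_1(\mathcal P)=\sum_i\mu D_i^\alpha\,|S_i|\,|P_i| .$$

**Lemma 1.** *Every feasible schedule on $\mathcal P$ has energy at least $\Psi_0(\mathcal P)+\Psi_1(\mathcal P)$. The density schedule has energy at most $\Psi_0(\mathcal P)+n^{\alpha-1}\Psi_1(\mathcal P)$.*

*Proof.* The idle energy is $\Psi_0(\mathcal P)$ in both cases. Any collection of at most $n$ nonnegative numbers satisfies

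$$\sum_i a_i^\alpha\le\Big(\sum_i a_i\Big)^\alpha\le n^{\alpha-1}\sum_i a_i^\alpha. \tag{2}$$

Apply (2) to the rates on each link at each time, and integrate. By Jensen's inequality, $\int_{S_i}s_i^\alpha\,dt\ge D_i^\alpha|S_i|$, with equality for the density schedule. Both claims follow. ∎

From now on, $\mathcal P^*$ denotes a routing that minimizes $\Psi_0+\Psi_1$. It is used only in the analysis. Lemma 1 gives

$$\Psi_0(\mathcal P^*)+\Psi_1(\mathcal P^*)\le\Phi_{opt}. \tag{3}$$

*Remark.* It does not matter how flows share a link. In [1], a link runs at the sum of the densities of its current flows and serves them in deadline order. This gives the same link rates, and hence the same energy, as the density schedule. If instead a flow must have exclusive use of its whole path while it transmits, divide $I_k$ equally among its $n_k$ active flows and send flow $i$ at rate $n_kD_i$. This costs $n_k^{\alpha-1}\mu D_i^\alpha|I_k|$ on each link of $P_i$, so the upper bound of Lemma 1 still holds.

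## IV. An Approximation Algorithm for DCFSR

### A. The Algorithm

The fractional multi-commodity flow problem (F-MCF) for $I_k$ chooses, for each flow with $I_k\subseteq S_i$, a probability distribution $\pi_{i,k}$ on $p_i$–$q_i$ paths. We use the following notation.

- $y_{i,e}(k)$ is the probability that a path drawn from $\pi_{i,k}$ contains $e$. It is $0$ if $I_k\not\subseteq S_i$.
- $x_e(k)=\sum_iD_i\,y_{i,e}(k)$ is the load of $e$.
- $z_e(k)$ is $1$ if $x_e(k)>0$, and $0$ otherwise.

The objective is to minimize $\sum_e\hat f_e(k)$, where

$$\hat f_e(k)=\sigma z_e(k)+\mu\max\Big\{x_e(k)^\alpha,\ \sum_iD_i^\alpha\,y_{i,e}(k)\Big\}. \tag{4}$$

A minimum exists, because the objective is lower semicontinuous on a compact set. When every flow uses a single path, (2) shows that $\hat f_e(k)=f(x_e(k))$.

For unit densities, the second term of (4) is $h(x)=\max\{\mu x,\mu x^\alpha\}$, the function used in the analysis in [1]. For unequal densities, [1] refers to [2] without specifying a cost. We use the linear term in (4) for that case, a standard device [4], [5].

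**Algorithm 1: Random-Schedule** [1]

1. For each $k$, compute an optimal solution $(\pi_{i,k})_i$ of F-MCF for $I_k$.
2. For each flow $i$, draw $P_i$ from the distribution $\sum_{k:\,I_k\subseteq S_i}\frac{|I_k|}{|S_i|}\,\pi_{i,k}$.
3. Output the density schedule on $\mathcal P=(P_1,\dots,P_n)$.

### B. Performance Analysis

**Theorem 1.** *Let $\alpha>1$, and let the densities be arbitrary. Random-Schedule, with F-MCF solved exactly under the cost (4) and capacities not enforced, meets every deadline. Its energy $\Phi$ satisfies*

$$\mathbb E[\Phi]\le n^{\alpha-1}\max\{\lambda,n^{\alpha-1}\}\,\Phi_{opt}\le\lambda\,n^{2(\alpha-1)}\,\Phi_{opt}.$$

*In particular, it achieves the ratio (1).*

*Proof.* The deadlines are met because the output is a density schedule. Let $\Phi_{rel}=\sum_{k,e}|I_k|\,\hat f_e(k)$ be the total cost of the solutions found in line 1.

*Step 1: the relaxation.* The routing $\mathcal P^*$ gives a solution of F-MCF in every interval, and on these solutions $\hat f$ equals $f$. Their total cost is therefore at most the energy of the density schedule on $\mathcal P^*$. By Lemma 1 and (3),

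$$\Phi_{rel}\le n^{\alpha-1}\,\Phi_{opt}. \tag{5}$$

*Step 2: the rounding.* Every link on a chosen path has $z_e(k)=1$ for some $k$, and $T\le\lambda|I_k|$. Hence

$$\Psi_0(\mathcal P)\le\lambda\sum_{k,e}|I_k|\,\sigma z_e(k).$$

By line 2, $|S_i|\Pr[e\in P_i]=\sum_k|I_k|\,y_{i,e}(k)$. Hence

$$\mathbb E[\Psi_1(\mathcal P)]=\sum_{k,e}|I_k|\,\mu\sum_iD_i^\alpha\,y_{i,e}(k).$$

Lemma 1 now gives

$$\mathbb E[\Phi]\le\sum_{k,e}|I_k|\Big(\lambda\sigma z_e(k)+n^{\alpha-1}\mu\sum_iD_i^\alpha\,y_{i,e}(k)\Big). \tag{6}$$

By (4), the right side is at most $\max\{\lambda,n^{\alpha-1}\}\,\Phi_{rel}$. Now apply (5). ∎

By Markov's inequality, the energy exceeds $c$ times this bound with probability at most $1/c$. When $\sigma=0$, the term containing $\lambda$ in (6) vanishes and the ratio is $n^{2(\alpha-1)}$. This covers [1, Theorem 6].

### C. The Choice of Link Cost

The definition of F-MCF in [1] names $f$ as the link cost. Under that literal reading the theorem cannot be proved, since the dependence on $D$ is then polynomial.

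**Proposition 1.** *Suppose that line 1 minimizes $\sum_ef(x_e(k))$ instead.*

*(a) For $\sigma=\mu=1$, there are instances with $n=\lambda=1$ and $D$ arbitrarily large on which the expected ratio is $\Omega(D^{\alpha-1})$.*

*(b) For $\sigma>0$, the expected ratio is at most $\lambda n^{\alpha-1}+(n^2D/R)^{\alpha-1}$, where $R=(\sigma/\mu)^{1/\alpha}$.*

*Proof.* (a) Take one flow with span $[0,1]$ and large integer size $D$, and put $L=\lfloor D^{\alpha-1}/2^{\alpha+1}\rfloor$. Join its endpoints by one direct link and by $D$ internally disjoint paths of $L$ links each.

Sending one unit along each long path costs $2LD\le(D/2)^\alpha$. An optimal fractional solution therefore puts at most $D/2$ on the direct link. With probability at least $1/2$, the algorithm draws a long path and uses energy $L(1+D^\alpha)$. The direct link needs only $1+D^\alpha$.

(b) The proofs of (5) and (6) are unchanged. Considering $x\le R$ and $x>R$ separately shows that $\mu R^{\alpha-1}x\le f(x)$. Thus

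$$\mu\sum_iD_i^\alpha y_{i,e}(k)\le\mu D^{\alpha-1}x_e(k)\le(D/R)^{\alpha-1}f(x_e(k)).$$

So (6) is at most $\big(\lambda+(nD/R)^{\alpha-1}\big)\Phi_{rel}$, and (5) completes the proof. ∎

## V. A Polynomial-Time Variant

In [1], F-MCF is treated as a convex program. It is one when $\sigma=0$, but for $\sigma>0$ it is NP-hard under either link cost. To see this, give all flows the same source, the same span, and a density $\varepsilon$ with $\mu|\mathcal E|(n\varepsilon)^\alpha<\sigma$. An optimal solution then uses the fewest links that connect all the endpoints, which is the Steiner tree problem [6].

This section replaces lines 1 and 2 by a polynomial-time choice of paths. It is not needed for Theorem 1. We assume here that $\mathcal G$ is undirected.

### A. The Algorithm

By Lemma 1, it suffices to make $\Psi_0+\Psi_1$ small. This is a uniform buy-at-bulk problem. We follow Awerbuch and Azar [7] and use the random hierarchy of Fakcharoenphol, Rao and Talwar [8], whose analysis is short when all links have unit length.

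Call the sources and destinations *terminals*. Let $B(v,r)$ be the set of terminals within $r$ hops of the node $v$. Fix one shortest path between each connected pair of terminals.

**Algorithm 2: Hub-Schedule**

1. Order the terminals uniformly at random. Let $\eta(v,r)$ be the first terminal of $B(v,r)$, or $\bot$ if this set is empty.
2. For each level $m\ge0$, independently draw $\rho_m$ uniformly from the $2^m$ integers $2^m-1,\dots,2^{m+1}-2$. The level-$m$ *hub* of $v$ is $\eta_m(v)=\eta(v,\rho_m)$.
3. For each flow $i$, let $M_i$ be the first level at which $p_i$ and $q_i$ have the same hub. Follow the fixed shortest paths through
$$p_i=\eta_0(p_i),\ \eta_1(p_i),\ \dots,\ \eta_{M_i}(p_i)=\eta_{M_i}(q_i),\ \dots,\ \eta_1(q_i),\ \eta_0(q_i)=q_i .$$
Delete cycles to obtain $P_i$.
4. Output the density schedule on $\mathcal P=(P_1,\dots,P_n)$.

Once $2^m\ge|\mathcal V|$, all nodes of a connected component have the same hub. So only the levels up to $\lceil\log_2|\mathcal V|\rceil$ need to be drawn, and the algorithm runs in polynomial time.

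### B. Performance Analysis

Write $H_N=1+\frac12+\dots+\frac1N$, with $H_0=0$.

**Lemma 2.** *Let $A$ be a set of flows, and let $F$ be a fixed set of links that connects $p_i$ to $q_i$ for every $i\in A$. Then*

$$\mathbb E\,\Big|\bigcup_{i\in A}P_i\Big|\le18H_{2n}\,|F|.$$

*Proof.* Give each node $v$ the level-$m$ *label* $(\eta_m(v),\eta_{m+1}(v))$. Call a link *$m$-cut* if its ends have different level-$m$ labels.

The walk of flow $i$ consists of two segments for each $m<M_i$, determined by the level-$m$ labels of $p_i$ and of $q_i$. Each segment has at most $\rho_m+\rho_{m+1}<6\cdot2^m$ links. These two labels differ, so on a $p_i$–$q_i$ path in $F$ each of them occurs at an end of an $m$-cut link. The number of distinct level-$m$ segments used by $A$ is therefore at most twice the number of $m$-cut links in $F$. Thus

$$\Big|\bigcup_{i\in A}P_i\Big|\le12\sum_{e\in F}\sum_{m\ge0}2^m\,\mathbf 1[e\text{ is }m\text{-cut}]. \tag{7}$$

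Fix a link $e=uv$. Put $N_r=|B(u,r)\cup B(v,r)|$ and $N_{-1}=0$. Since $u$ and $v$ are adjacent, the $N_{r-1}$ terminals counted at radius $r-1$ all lie in $B(u,r)\cap B(v,r)$. If the first terminal of $B(u,r)\cup B(v,r)$ is one of them, then $\eta(u,r)=\eta(v,r)$. Reading $0/0$ as $0$, we obtain

$$\Pr[\eta(u,r)\ne\eta(v,r)]\le\frac{N_r-N_{r-1}}{N_r}\le H_{N_r}-H_{N_{r-1}}.$$

The ranges of the radii $\rho_m$ partition the nonnegative integers, so

$$\sum_{m\ge0}2^m\Pr[\eta_m(u)\ne\eta_m(v)]=\sum_{r\ge0}\Pr[\eta(u,r)\ne\eta(v,r)]\le H_{2n}.$$

The ends of an $m$-cut link have different hubs at level $m$ or at level $m+1$. Hence $\sum_m2^m\Pr[e\text{ is }m\text{-cut}]\le\frac32H_{2n}$. Taking expectations in (7) proves the lemma. ∎

**Theorem 2.** *Let $\alpha>1$, let the network be undirected, and let capacities not be enforced. Hub-Schedule runs in polynomial time and meets every deadline. Its energy satisfies*

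$$\mathbb E[\Phi]\le18H_{2n}\,n^{\alpha-1}\,\Phi_{opt}.$$

*In particular, it achieves the ratio (1).*

*Proof.* Lemma 2 with all flows and $F=\bigcup_iP_i^*$ gives $\mathbb E[\Psi_0(\mathcal P)]\le18H_{2n}\Psi_0(\mathcal P^*)$. Lemma 2 with $A=\{i\}$ and $F=P_i^*$, for each $i$, gives $\mathbb E[\Psi_1(\mathcal P)]\le18H_{2n}\Psi_1(\mathcal P^*)$. The bound follows from Lemma 1 and (3). Finally, $H_{2n}\le2+n^{\alpha-1}/(\alpha-1)$, so the ratio is $O(n^{2(\alpha-1)})$. ∎

## VI. Related Work

### A. Energy-Efficient Routing and Scheduling

The closest work is [1]. The problem and Random-Schedule come from there, as does the use of $\lambda$ to compare the idle energy of one interval with that of the horizon. The right inequality in (2) is also used there, at different points of the argument. We do not revisit the other results of [1], on optimal scheduling along given routes and on hardness.

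Drawing paths from a fractional flow goes back to Raghavan and Thompson [9]. Andrews et al. [2] analyzed this method for power functions and used the cost $h$. Azar and Epstein [4] strengthened a convex relaxation with a linear term like the one in (4), and Emek et al. [5, Section 11.2] use such a term for routing.

Much better ratios are known for demands that do not vary in time. Without idle power, Bampis et al. [10] and Makarychev and Sviridenko [11] obtain constant ratios. With idle power, Antoniadis et al. [12] obtain a polylogarithmic ratio for unit demands, and Emek et al. [5] obtain a ratio that depends only on the link parameters. These routing results do not involve release times or deadlines, and our proofs do not use them.

### B. Buy-at-Bulk Network Design

Lemma 2 is not new. It is the bound of [7] and [8], specialized to unit lengths. The random order and random radius originate with Calinescu, Karloff and Rabani [13]. Gupta, Hajiaghayi and Räcke [14] use such hierarchies to choose paths without regard to the demands, and Shi et al. [15] apply tree-based routing to power costs.

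Gholami and Hajiaghayi [16] recently gave a deterministic logarithmic approximation for the more general nonuniform buy-at-bulk problem. Their algorithm could also be combined with Lemma 1, but its analysis is much longer than that of Lemma 2.

## VII. Conclusions

The guarantee for Random-Schedule follows from one comparison: up to a factor $n^{\alpha-1}$, the energy of a routing is its idle cost plus a linear function of its paths. Using this comparison once for the optimum and once for the rounded solution gives the expected ratio $\lambda n^{2(\alpha-1)}$, provided the relaxation is solved exactly under the cost (4). On undirected networks, the same comparison gives a polynomial-time algorithm with expected ratio $O(n^{\alpha-1}\log n)$. As in the original work, neither algorithm enforces link capacities.

## References

[1] L. Wang, F. Zhang, K. Zheng, A. V. Vasilakos, S. Ren, and Z. Liu, "Energy-efficient flow scheduling and routing with hard deadlines in data center networks," arXiv:1405.7484, 2014.

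[2] M. Andrews, A. Fernández Anta, L. Zhang, and W. Zhao, "Routing for power minimization in the speed scaling model," *IEEE/ACM Transactions on Networking*, 2012. Preliminary version in *INFOCOM*, 2010.

[3] F. Yao, A. Demers, and S. Shenker, "A scheduling model for reduced CPU energy," in *FOCS*, 1995.

[4] Y. Azar and A. Epstein, "Convex programming for scheduling unrelated parallel machines," in *STOC*, 2005.

[5] Y. Emek, S. Kutten, R. Lavi, and Y. Shi, "Approximating generalized network design under (dis)economies of scale with applications to energy efficiency," in *STOC*, 2018. arXiv:1803.05361.

[6] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.

[7] B. Awerbuch and Y. Azar, "Buy-at-bulk network design," in *FOCS*, 1997.

[8] J. Fakcharoenphol, S. Rao, and K. Talwar, "A tight bound on approximating arbitrary metrics by tree metrics," *Journal of Computer and System Sciences*, 2004.

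[9] P. Raghavan and C. D. Thompson, "Randomized rounding: a technique for provably good algorithms and algorithmic proofs," *Combinatorica*, 1987.

[10] E. Bampis, A. Kononov, D. Letsios, G. Lucarelli, and M. Sviridenko, "Energy efficient scheduling and routing via randomized rounding," arXiv:1403.4991, 2014.

[11] K. Makarychev and M. Sviridenko, "Optimization problems with diseconomies of scale via decoupling," arXiv:1404.3248, 2014.

[12] A. Antoniadis, S. Im, R. Krishnaswamy, B. Moseley, V. Nagarajan, K. Pruhs, and C. Stein, "Hallucination helps: energy efficient virtual circuit routing," in *SODA*, 2014.

[13] G. Calinescu, H. Karloff, and Y. Rabani, "Approximation algorithms for the 0-extension problem," in *SODA*, 2001.

[14] A. Gupta, M. Hajiaghayi, and H. Räcke, "Oblivious network design," in *SODA*, 2006.

[15] Y. Shi, F. Zhang, J. Wu, and Z. Liu, "Randomized oblivious integral routing for minimizing power cost," *Theoretical Computer Science*, 2015.

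[16] I. Gholami and M. Hajiaghayi, "Nonuniform buy-at-bulk network design: tight approximation and LP integrality gap," arXiv:2611.06894, 2026.
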